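\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lcm}{\mathrm{lcm}}
\newcommand{\Next}{\mathsf{X}\,}
\newcommand{\Until}{\,\mathsf{U}\,}

\title{A Spectral Dichotomy for Temporal Logic Verification\\
of Linear Systems with Semi-algebraic Observations}
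\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which rational discrete-time linear systems one can compute, up
to an arbitrarily small error in volume, the set of initial states in a polytope
that satisfy a Linear Temporal Logic (LTL) formula over semi-algebraic regions.
This is possible unless the matrix has both a nontrivial Jordan block for a
nonzero eigenvalue and an eigenvalue whose argument is an irrational multiple of
$\pi$. For every matrix with both features we construct fixed regions for which
it is undecidable whether a formula holds at almost all initial states or at
none. In particular, LTL verification of a single trajectory over semi-algebraic
regions, which is known to be decidable in dimension three, is undecidable for
one explicit stable system of dimension four. With polyhedral regions we obtain
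undecidability for a single trajectory in dimension twenty.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The usual way to verify a dynamical system against a temporal specification is
to replace it by a finite model with the same behavior. For stable discrete-time
linear systems, \citet{DLB12} built such a model from the sublevel sets of a
polyhedral Lyapunov function. They used it to find all initial states in a
polytope that satisfy a Linear Temporal Logic (LTL) formula over polytopic
regions, and \citet{GDLB12} extended the method to switched systems. The
construction stops observing a trajectory once it enters a target set around the
origin, which happens after a bounded number of steps. It therefore cannot answer
questions about how the state converges, such as whether the signs of some
outputs keep changing in a prescribed order. These questions involve regions that
touch the origin.

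In this paper we ask for which systems the target set can be dropped. We allow
any rational matrix and semi-algebraic regions, and in this setting we give a
complete answer. Call a matrix \emph{wild} if some nonzero eigenvalue has a
nontrivial Jordan block and some eigenvalue has an argument outside $\pi\Q$, and
\emph{tame} otherwise. For tame matrices we give an algorithm that approximates
the satisfying initial states by polytopes, to any accuracy in volume. For each
wild matrix we show that no such algorithm exists, and that for suitable fixed
regions the LTL properties of almost every individual trajectory are undecidable.
Wild matrices first appear in dimension four.

Both parts rest on comparing a trajectory with a rotation. For a tame matrix, the
observations eventually agree with those of an isometry, outside a set of initial
states whose volume we can bound. For a wild matrix, the Jordan block lets a
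region measure elapsed time, so that the rotation is seen through narrow windows
that drift slowly. The drift perturbs the effective rotation angle. We show that
finitely many windows can then be visited periodically at the same time, with any
prescribed interleaving, and that a formula can check this periodicity. The
periods serve as the unknowns of a Diophantine equation. The argument uses no
property of the angle other than its irrationality.

This work is related to the literature on model checking a single orbit of a
linear map over semi-algebraic regions. \citet{KOW20} proved that the LTL problem
is decidable in dimension at most three. For diagonalizable matrices,
\citet{AKKOW21} decided prefix-independent properties, and \citet{KKNOW23}
reduced the full problem to the Positivity Problem for simple linear recurrences.
A recent preprint of \citet{Bac26} gives a decision procedure for the latter.
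\citet{Vah26} decided $\omega$-regular properties of the signs of one recurrence
of order at most four. Our treatment of tame matrices borrows the reduction to a
compact group from \citet{AKKOW21} and the induction on formulas from
\citet{KOW20}. It replaces their number-theoretic estimates by a volume estimate,
which applies to a continuum of initial states.

The combination of a Jordan block with a rotation is a known source of
difficulty. \citet{OW14} used it to encode open problems of Diophantine
approximation, \citet{KKOW22} obtained hardness of this kind for model checking
in dimension four, and \citet{AKKOW21} gave a sign sequence that is not almost
periodic. These results do not give undecidability. The closest undecidability
result is that of \citet{KKOW22,KKOW25}: in dimension ten, one cannot decide
whether some point of a semi-algebraic set hits a hyperplane a given number of
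times. There the solution of a Diophantine equation is stored in the initial
state, so nothing follows about a given trajectory or about volumes.
\citet{KNO26} prove undecidability by showing that a fixed sequence contains all
patterns of a certain kind. Our proof has the same outline, but their logics can
compare or add values taken at different times, which LTL cannot. Finally,
treating the lattice points near a curve by local linearization is a standard
device; see \citet{Elk00}.

Sec.~\ref{sec:prelim} collects the tools we need, and Sec.~\ref{sec:problem}
states the problems and the main theorem. Sec.~\ref{sec:tame} presents the
algorithm for tame matrices. Sec.~\ref{sec:clocks} analyzes the drifting windows,
and Sec.~\ref{sec:verification} applies them to wild matrices. Open questions are
listed in Sec.~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

We write $\Z_+$ for the non-negative integers and $\|y\|$ for the distance from
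$y\in\R$ to the nearest integer. Lebesgue measure is denoted by $\vol$, and
$\dist(\mc S,\mc S')$ is the volume of the symmetric difference of $\mc S$ and
$\mc S'$. Real numbers are called \emph{independent} if they are linearly
independent over $\Q$. Polytopes are bounded, full-dimensional and rational. A
matrix is \emph{stable} if its eigenvalues have modulus less than one.

\subsection{Semi-algebraic sets and temporal logic}
\label{sec:sa}

A \emph{semi-algebraic} set is given by a Boolean combination of sign conditions
on polynomials with real algebraic coefficients. By Tarski's quantifier
elimination, any set defined from such sets by a first-order formula over the
reals is semi-algebraic, and a description with rational coefficients can be
computed \citep{BPR06}. The boundary of a bounded semi-algebraic set $\mc S$ is a
compact null set. Hence, by refining a grid until the boxes that meet both
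$\mc S$ and its complement have small total volume, we can approximate $\mc S$
from inside by finitely many rational boxes and compute $\vol(\mc S)$ to any
accuracy.

LTL formulas are built from atomic propositions with $\neg$, $\wedge$,
$\mathsf X$ (next) and $\mathsf U$ (until). They are evaluated on words
$o_0o_1\ldots$, where $o_k$ is the set of propositions true at time $k$. The
formula $\Next\phi$ holds at $k$ if $\phi$ holds at $k+1$. The formula
$\phi_1\Until\phi_2$ holds at $k$ if $\phi_2$ holds at some $l\geq k$ and
$\phi_1$ holds at $k,\ldots,l-1$. A word satisfies $\phi$ if $\phi$ holds at
time $0$. A word can also be regarded as the structure $(\Z_+,<)$ with one unary
predicate per proposition.

\begin{theorem}[\citealp{Kamp68,GPSS80}]
\label{thm:kamp}
From a first-order sentence over $(\Z_+,<)$ with unary predicates, one can compute
an LTL formula that is satisfied by the same words.
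\end{theorem}

\subsection{Diophantine approximation and Diophantine equations}

We use two classical theorems \citep{Cas57}. By Dirichlet's theorem, for
$\alpha\in\R$ and $0<\varepsilon\leq1$ there is an integer
$1\leq d\leq1/\varepsilon$ with $\|d\alpha\|\leq\varepsilon$. By Kronecker's
theorem, if $\omega\in\R^d$ has independent coordinates, then
$\{\sigma\omega\mid\sigma\geq0\}$ is dense modulo $\Z^d$.

\begin{proposition}
\label{prop:kron}
Let $\omega\in\R^d$ have independent coordinates, let $L_\nu\to\infty$, and let
$H_\nu:[0,L_\nu]\to\R^d$ be $C^1$ curves with $\sup|H_\nu'-\omega|\to0$. For every
$z\in\R^d$ there are $\sigma_\nu\in[0,L_\nu]$ such that
$H_\nu(\sigma_\nu)\to z$ modulo $\Z^d$.
\end{proposition}
\begin{proof}
Given $\eta>0$, choose $L$ such that $\{\sigma\omega\mid0\leq\sigma\leq L\}$ is
$\eta$-dense modulo $\Z^d$. Its translates are also $\eta$-dense, and
$H_\nu(\sigma)-H_\nu(0)-\sigma\omega\to0$ uniformly on $[0,L]$. So for large
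$\nu$ the curve $H_\nu$ passes within $2\eta$ of $z+\Z^d$. Let $\sigma_\nu$
minimize this distance.
\end{proof}

\begin{proposition}
\label{prop:frac}
For every irrational $\theta$ there are coprime integers $p,q$, with $q>0$
arbitrarily large, such that $1/2<q(p-q\theta)<6$.
\end{proposition}
\begin{proof}
Take consecutive continued fraction convergents $a/b>\theta>a'/b'$ with $b<b'$.
They satisfy $ab'-a'b=1$, $1/(2b')<a-b\theta<1/b'$ and
$0<b'\theta-a'<a-b\theta$. The integers $p=2a+a'$ and $q=2b+b'$ are coprime, since
$aq-bp=1$. Moreover $b'<q<3b'$ and $1/(2b')<p-q\theta<2/b'$.
\end{proof}

Let $\mc H\subseteq\{1,2,\ldots\}$ be the set of indices of the Turing machines
that halt on the empty input.

\begin{proposition}
\label{prop:dioph}
There is a finite system $\Sigma$ of equations of the forms
\[
v=1,\qquad u+v=w,\qquad \lcm(u,v)=w,
\]
with a distinguished unknown $v_1$, such that $e\in\mc H$ if and only if $\Sigma$
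has a solution in positive integers with $v_1=e$.
\end{proposition}
\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \citep{Mat93}, there is a
polynomial equation over $\Z$ with this property. Rearrange it so that both sides
are nonzero polynomials with positive coefficients, and introduce an unknown for
each subterm. This gives equations $v=1$, $u+v=w$ and $uv=w$. Products are then
eliminated in the classical way (cf.\ \citealp{Rob49}), using
$(u+v)^2=u^2+v^2+uv+uv$ and $u^2+u=\lcm(u,u+1)$. All new unknowns take positive
values.
\end{proof}

\section{Problem Formulation}
\label{sec:problem}

We consider the system
\begin{equation}
\label{eq:sys}
x_{k+1}=Ax_k,\qquad k\in\Z_+,\qquad A\in\Q^{n\times n},
\end{equation}
observed through finitely many semi-algebraic regions $\mc R_i\subseteq\R^n$. The
\emph{word} of an initial state $x$ is given by
$o_k=\{i\mid A^kx\in\mc R_i\}$. For an LTL formula $\phi$ over the indices of the
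regions, $\Sat(\phi)\subseteq\R^n$ is the set of states whose word satisfies
$\phi$. It is a Borel set. There is no target set, so the regions may touch the
origin and the whole trajectory is observed.

\begin{problem}
\label{prob:set}
Given the regions, a formula $\phi$, a polytope $\mc X$ and a rational
$\delta>0$, find a finite union of polytopes $\mc S\subseteq\mc X$ with
$\dist(\mc S,\Sat(\phi)\cap\mc X)\leq\delta$.
\end{problem}

\begin{problem}
\label{prob:point}
Given the regions, a formula $\phi$ and $x\in\Q^n$, decide whether
$x\in\Sat(\phi)$.
\end{problem}

Prob.~\ref{prob:set} is the verification problem of \citet{DLB12}, with the target
set removed, more general regions, and a tolerance $\delta$. A solution also gives
the probability that a uniformly random state of $\mc X$ satisfies $\phi$, to any
accuracy.

\begin{definition}
\label{def:wild}
The matrix $A$ is \emph{wild} if
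\begin{enumerate}
\item some eigenvalue $\mu\neq0$ has a Jordan block of size at least two; and
\item some eigenvalue $\lambda\neq0$, possibly equal to $\mu$, has
$\arg\lambda\notin\pi\Q$.
\end{enumerate}
Otherwise $A$ is \emph{tame}.
\end{definition}

\begin{example}
\label{ex:four}
Let
\begin{equation}
\label{eq:four}
A=\frac1{10}\begin{pmatrix}3&-4&0&0\\4&3&0&0\\3&-4&3&-4\\4&3&4&3\end{pmatrix}.
\end{equation}
The eigenvalues $(3\pm4\mathrm i)/10$ have modulus $1/2$, and each has a Jordan
block of size two. The only roots of unity in $\Q(\mathrm i)$ are $\pm1$ and
$\pm\mathrm i$, so $A$ is stable and wild. No matrix with $n\leq3$ is wild,
because a non-real eigenvalue then forces all eigenvalues to be simple.
\end{example}

Our main result is the following.

\begin{theorem}
\label{thm:main}
\begin{enumerate}
\item[(a)] One algorithm solves Prob.~\ref{prob:set} for all tame matrices $A$,
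with $A$ as part of the input.
\item[(b)] There are an integer $m$ and a computable sequence of LTL formulas
$\phi_1,\phi_2,\ldots$ over $\{0,\ldots,m\}$ with the following property. For
every wild $A$ one can compute pairwise disjoint semi-algebraic cones
$\mc R_0,\ldots,\mc R_m$ and a set $\Omega\subseteq\R^n$, whose complement is a
union of at most two proper subspaces, such that
\[
\Sat(\phi_e)=\Omega\ \text{ if }e\in\mc H,\qquad
\Sat(\phi_e)=\emptyset\ \text{ if }e\notin\mc H.
\]
\end{enumerate}
Consequently, for a fixed rational matrix $A$, Prob.~\ref{prob:set} is solvable by
an algorithm if and only if $A$ is tame.
\end{theorem}

\begin{remark}
An exact version of (a) is not available. The matrices used by
\citet{KKOW22,KKOW25} have no eigenvalues other than $0$ and $1$, so their result
shows that emptiness of $\Sat(\phi)$ is undecidable over tame matrices.
\end{remark}

\section{Approximating the satisfying set}
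\label{sec:tame}

In this section $A$ is tame. We first separate the rotating part of the dynamics.
Let $\Pi$ be the projection onto $\operatorname{im}A^n$ along $\ker A^n$, and put
$\tilde A=A\Pi+I-\Pi$. This matrix is rational and invertible, and
$A^k=\Pi\tilde A^k$ for $k\geq n$. Let $E$ act as multiplication by
$\lambda/|\lambda|$ on the generalized eigenspace of each eigenvalue $\lambda$ of
$\tilde A$, and put $C=\tilde AE^{-1}$. Then $C$ and $E$ are commuting real
matrices with algebraic entries, the eigenvalues of $C$ are positive, and
\begin{equation}
\label{eq:split}
A^k=\Pi C^kE^k,\qquad k\geq n.
\end{equation}
Since $A$ is tame, $C$ is diagonalizable or $E$ has finite order.

Write $E=P\operatorname{diag}(z_1,\ldots,z_n)P^{-1}$. The closure $\mc G$ of
$\{E^k\mid k\in\Z_+\}$ is a compact group. It consists of the matrices
$P\operatorname{diag}(z')P^{-1}$ such that the entries of $z'$ have modulus one and
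satisfy all multiplicative relations among the $z_i$. A basis of these relations
can be computed \citep{Mas88}, so $\mc G$ is a computable semi-algebraic set (see
also \citealp[Sec.~3]{AKKOW21}). The group $\mc G$ preserves volume and the
ellipsoids $\{y\in\R^n\mid |P^{-1}y|\leq r\}$. Fix one such ellipsoid
$\mc B\supseteq\mc X$, with $r$ rational.

Let $f$ be a polynomial that occurs in the description of a region. We can compute
a finite expansion
\begin{equation}
\label{eq:expand}
f(\Pi C^ky)=\sum_{(\rho,i)}\rho^kk^if_{\rho,i}(y),
\end{equation}
where $\rho>0$ is algebraic, $i\in\Z_+$, and the $f_{\rho,i}$ are nonzero
polynomials. Let $f^*$ be the coefficient with the lexicographically largest
index $(\rho,i)$, or $f^*=0$ if the sum is empty. Replacing every $f$ by $f^*$ in
the description of $\mc R_i$ gives the \emph{limit region} $\mc R_i^*$. We write
$\Sat^*(\phi)$ for the satisfying set of the system $y_{k+1}=Ey_k$ observed
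through the limit regions.

\begin{proposition}
\label{prop:tail}
Given $\delta>0$, one can compute $N\geq n$ such that, for all $x\in\mc X$ outside
a set of volume at most $\delta$,
\[
A^kx\in\mc R_i\iff E^kx\in\mc R_i^*\qquad\text{for all $i$ and all $k\geq N$}.
\]
\end{proposition}
\begin{proof}
It suffices to compare the signs of $f(A^kx)$ and $f^*(E^kx)$ for one polynomial
$f$. If $f^*=0$, both vanish. Otherwise, let $(\rho,i)$ be the largest index in
\eqref{eq:expand}. For $y\in\mc B$ and $k\geq1$ we have
\[
|\rho^{-k}k^{-i}f(\Pi C^ky)-f^*(y)|\leq\eta_k,
\]
where $\eta_k=c/k$ with a computable constant $c$. If $C$ is diagonalizable, no
powers of $k$ occur in \eqref{eq:expand}, and we may instead take
$\eta_k=c\alpha^k$ with computable $c$ and $0<\alpha<1$. By \eqref{eq:split}, the
states for which the two signs differ at some $k\geq N$ lie in
\begin{equation}
\label{eq:bad}
\bigcup_{k\geq N}E^{-k}\{y\in\mc B\mid|f^*(y)|\leq\eta_k\}.
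\end{equation}

If $f^*$ is constant, this set is empty once $\eta_N<|f^*|$. Suppose that $f^*$ has
degree $d\geq1$. After a rational linear change of coordinates, the coefficient
$a$ of $y_1^d$ in $f^*$ is nonzero. On a line parallel to the first axis, the
inequality $|f^*|\leq\eta$ places $y_1$ within $(\eta/|a|)^{1/d}$ of one of $d$
complex roots. By Fubini's theorem,
$\vol\{y\in\mc B\mid|f^*(y)|\leq\eta\}\leq c'\eta^{1/d}$ with a computable $c'$.

If $C$ is diagonalizable, the volume of \eqref{eq:bad} is therefore at most
$c'\sum_{k\geq N}(c\alpha^k)^{1/d}$. If $E$ has finite order $r$, the first $r$
sets in \eqref{eq:bad} contain all the others, and the volume is at most
$rc'(c/N)^{1/d}$. Both bounds tend to zero effectively.
\end{proof}

It remains to treat the isometry $E$.

\begin{proposition}
\label{prop:iso}
Given $\phi$ and $\delta>0$, one can compute semi-algebraic sets
$\mc S\subseteq\mc W\subseteq\mc B$ such that $\mc W$ is $\mc G$-invariant,
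$\vol(\mc B\setminus\mc W)\leq\delta$, and
$\dist(\mc S,\Sat^*(\phi)\cap\mc W)=0$.
\end{proposition}
\begin{proof}
We use induction on $\phi$. For an atomic proposition $i$, take $\mc W=\mc B$ and
$\mc S=\mc R_i^*\cap\mc B$. For $\neg$ and $\mathsf X$, keep $\mc W$ and replace
$\mc S$ by $\mc W\setminus\mc S$ and $E^{-1}\mc S$, respectively.

For a binary operator, apply the induction hypothesis to its arguments
$\phi_1,\phi_2$ with tolerance $\delta/3$. Let $\mc W'$ be the intersection of the
two invariant sets, and let $\mc S_1,\mc S_2$ be the two approximating sets,
intersected with $\mc W'$. For $\phi_1\wedge\phi_2$, take $\mc W'$ and
$\mc S_1\cap\mc S_2$.

For $\phi=\phi_1\Until\phi_2$, first replace $\mc S_2$ by its interior, which
changes it by a null set. The preimages of a null set under all powers of $E$ form
a null set. Hence almost every $y\in\mc W'$ belongs to $\Sat^*(\phi)$ if and only
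if, for some $k\in\Z_+$,
\begin{equation}
\label{eq:until}
E^ky\in\mc S_2\quad\text{and}\quad E^ly\in\mc S_1\ \text{ for }0\leq l<k.
\end{equation}
Consider the $\mc G$-invariant semi-algebraic sets
\[
\mc V=\{y\in\mc W'\mid\mc Gy\cap\mc S_2=\emptyset\},\qquad
\mc W_L=\Big\{y\in\mc W'\;\Big|\;\mc Gy\subseteq\bigcup_{k=0}^LE^{-k}\mc S_2\Big\}.
\]
Let $y\in\mc W'\setminus\mc V$. The forward orbit of each point of $\mc Gy$ is
dense in $\mc Gy$, so it enters the open set $\mc S_2$. The open sets
$E^{-k}\mc S_2$ thus cover the compact set $\mc Gy$, and $y\in\mc W_L$ for some
$L$. It follows that the sets $\mc V\cup\mc W_L$ increase to $\mc W'$. By
approximating their volumes we can find $L$ such that $\mc W=\mc V\cup\mc W_L$
satisfies $\vol(\mc W'\setminus\mc W)<\delta/3$.

On $\mc V$, condition \eqref{eq:until} never holds. On $\mc W_L$, if it holds for
some $k$, then it holds for the time of the first visit to $\mc S_2$, which is at
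most $L$. So we can take for $\mc S$ the set of $y\in\mc W$ that satisfy
\eqref{eq:until} with some $k\leq L$.
\end{proof}

The two constructions are combined in Alg.~\ref{alg:tame}. Step 3 uses the
equivalence
$\phi_1\Until\phi_2\equiv\phi_2\vee(\phi_1\wedge\Next(\phi_1\Until\phi_2))$.

\begin{algorithm}[ht]
\caption{Approximation of the satisfying set}
\label{alg:tame}
\begin{algorithmic}[1]
\REQUIRE A tame $A$, regions $\mc R_i$, a formula $\phi$ with $|\phi|$
subformulas, a polytope $\mc X$, and $\delta>0$.
\ENSURE A solution $\mc S$ of Prob.~\ref{prob:set}.
\STATE Compute $E$, $\mc G$, $\mc B$ and the limit regions. Obtain $N$ from
Prop.~\ref{prop:tail} with tolerance $\delta/3$.
\STATE For each subformula $\psi$ of $\phi$, obtain $\mc S_\psi$ from
Prop.~\ref{prop:iso} with tolerance $\delta/(3|\phi|)$.
\STATE Express the truth of $\phi$ at time $0$ as a Boolean combination of
conditions ``$A^kx\in\mc R_i$'' with $k<N$ and conditions ``$\psi$ holds at time
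$N$''.
\STATE Replace each condition of the second kind by ``$E^Nx\in\mc S_\psi$''. Let
$\mc S'\subseteq\mc X$ be the semi-algebraic set so defined.
\STATE Return a finite union of rational boxes $\mc S\subseteq\mc S'$ with
$\vol(\mc S'\setminus\mc S)\leq\delta/3$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Every step of Alg.~\ref{alg:tame} terminates. Outside a set of volume $\delta/3$,
a subformula $\psi$ holds at time $N$ on the word of $x\in\mc X$ if and only if
$E^Nx\in\Sat^*(\psi)$. The map $E^N$ preserves volume and sends $\mc X$ into
$\mc B$. So, outside a further set of volume $\delta/3$, this is equivalent to
$E^Nx\in\mc S_\psi$ for all $\psi$ simultaneously. Hence
$\dist(\mc S',\Sat(\phi)\cap\mc X)\leq2\delta/3$, and Step 5 adds at most
$\delta/3$.
\end{proof}

\section{Generating periodic observations}
\label{sec:clocks}

As we show in Sec.~\ref{sec:verification}, every wild system projects onto the map
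\begin{equation}
\label{eq:cyl}
(t,y)\mapsto(t+1,\,y+\theta)
\end{equation}
of the cylinder $\R\times(\R/\Z)$, with $\theta$ irrational. In this section we fix
an arbitrary irrational $\theta$ and an arbitrary initial point $(\tau,\beta)$. We
use the first coordinate as time. Thus the \emph{sampling times} are
$t\in\tau+\Z_+$, and the position at time $t$ is $(t,\beta+\theta(t-\tau))$.

Fix $m\geq1$. With $\xi=\cos2\pi y$ and $\eta=\sin2\pi y$, let
\begin{equation}
\label{eq:forms}
K_0=t\eta^9-\xi^9,\qquad K_1=\xi^8\eta,\qquad K_2=\xi^4\eta^5.
\end{equation}
For $j=1,\ldots,m$ and $r\in\{1,8\}$ we define the \emph{strip}
\begin{equation}
\label{eq:strip}
\mc C_j(r)=\{(t,y)\mid 0<16K_2<K_1,\ |K_0-jK_1|<rK_2\}.
\end{equation}
The strips $\mc C_j(8)$ are pairwise disjoint, since a point in two of them would
satisfy $K_1<16K_2$. In terms of $Z=\cot2\pi y$, the conditions in
\eqref{eq:strip} read
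\begin{equation}
\label{eq:stripZ}
\eta>0,\qquad|Z|>2,\qquad|t-Z^9-jZ^8|<rZ^4.
\end{equation}

\begin{definition}
\emph{Clock $j$ ticks} at a sampling time if the position lies in $\mc C_j(1)$.
The \emph{guard} is the set $\bigcup_j(\mc C_j(8)\setminus\mc C_j(1))$. A time
interval is \emph{clean} if the position avoids the guard at all of its sampling
times. The \emph{tick word} of a bounded interval lists the clocks that tick in
it, one letter per tick, in order of time.
\end{definition}

We will show that clocks are exactly periodic on late clean intervals, and that
all interleavings of periodic clocks occur on such intervals. We begin with the
shape of the strips. The function $T_j(y)=Z^9+jZ^8$ is a decreasing bijection from
$(0,1/4)$ to $(0,\infty)$. Let $F_j$ be its inverse, and for real $t>0$ put
\[
\Phi_j(t)=\beta+\theta(t-\tau)-F_j(t),\qquad
\varepsilon(t)=\gamma t^{-2/3},\qquad\gamma=\frac1{18\pi}.
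\]

\begin{proposition}
\label{prop:shape}
As $t\to\infty$,
\begin{equation}
\label{eq:derivs}
F_j'(t)=-\gamma\Big(t^{-10/9}+\frac{2j}9t^{-11/9}+O(t^{-12/9})\Big),\qquad
F_j''(t)=\Big(\frac{10\gamma}9+o(1)\Big)t^{-19/9}.
\end{equation}
Moreover, for $r\in\{1,8\}$ and all sufficiently large sampling times $t$,
\begin{equation}
\label{eq:sandwich}
\|\Phi_j(t)\|\leq(r-\tfrac12)\varepsilon(t)
\ \Longrightarrow\ \text{the position lies in }\mc C_j(r)
\ \Longrightarrow\ \|\Phi_j(t)\|\leq(r+1)\varepsilon(t).
\end{equation}
\end{proposition}
\begin{proof}
With $Y=\tan2\pi y$, the equation $t=T_j(y)$ becomes $t^{-1/9}=Y(1+jY)^{-1/9}$. By
the analytic inverse function theorem, for large $t$ we have
\[
2\pi F_j(t)=t^{-1/9}+\frac j9t^{-2/9}+\cdots,
\]
a convergent power series in $t^{-1/9}$. Termwise differentiation gives
\eqref{eq:derivs}.

Let $(t,y)$ be the position, so that $\|\Phi_j(t)\|=\|y-F_j(t)\|$. Under the
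hypothesis of either implication in \eqref{eq:sandwich}, $y$ has a representative
in $(0,1/4)$ and $Z=(1+o(1))t^{1/9}$. For the first, this holds because
$\varepsilon(t)=o(F_j(t))$. For the second, it follows from \eqref{eq:stripZ},
because $Z^9+jZ^8+8Z^4$ is bounded above for $Z\leq0$. In both cases
$T_j(y)=(1+o(1))t$, and the mean value theorem gives
\[
|y-F_j(t)|=|F_j(T_j(y))-F_j(t)|
=(1+o(1))\,\varepsilon(t)\,\frac{|T_j(y)-t|}{Z^4}.
\]
Both implications now follow from \eqref{eq:stripZ}.
\end{proof}

\begin{proposition}
\label{prop:sound}
There is a time $\bar t$ such that, in every clean interval contained in
$[\bar t,\infty)$, the successive ticks of each clock are equally spaced.
\end{proposition}
\begin{proof}
Let $t$ be a large tick of clock $j$, and write $\varepsilon=\varepsilon(t)$. For
$|t'-t|\leq2/\varepsilon$ we have
\begin{equation}
\label{eq:flat}
\varepsilon(t')=(1+o(1))\varepsilon,\qquad
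\varepsilon^{-2}|\Phi_j''(t')|=O(t^{-7/9})=o(\varepsilon).
\end{equation}
By Dirichlet's theorem there is an integer $1\leq d\leq1/\varepsilon$ with
$\|d\,\Phi_j'(t)\|\leq\varepsilon$. Since $\|\Phi_j(t)\|\leq2\varepsilon$, Taylor's
formula gives $\|\Phi_j(t+d)\|\leq(3+o(1))\varepsilon$. So $\mc C_j(8)$ is visited
at time $t+d$. In a clean interval every visit to $\mc C_j(8)$ is a tick of clock
$j$. Hence, if $t$ and the next tick lie in a common clean interval, the gap
between them is at most $1/\varepsilon(t)$.

Now let $t$ be the middle one of three successive ticks in a clean interval, and
suppose that the two gaps differ. Let $d\leq1/\varepsilon$ be the smaller gap. One
of the times $t\pm d$ is a tick. The other, say $t'$, lies strictly between two
successive ticks. By \eqref{eq:flat},
\[
\Phi_j(t+d)+\Phi_j(t-d)=2\Phi_j(t)+o(\varepsilon),
\]
so $\|\Phi_j(t')\|\leq(6+o(1))\varepsilon$. Thus $\mc C_j(8)$ is visited at $t'$,
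which makes $t'$ a tick. This is a contradiction.
\end{proof}

The next proposition is the main step of the proof.

\begin{proposition}
\label{prop:complete}
Let $r_j+a_j\Z$, $j=1,\ldots,m$, be pairwise disjoint progressions of integers with
$a_j\geq1$, and let $M\in\Z_+$. Form a word by running through $0,1,\ldots,M$ and
writing $j$ at each element of $r_j+a_j\Z$. Then this word is the tick word of
clean intervals that begin arbitrarily late.
\end{proposition}
\begin{proof}
Multiplying all $r_j$, $a_j$ and $M$ by $10$ does not change the word. So we assume
that they are multiples of $10$, and that $0\leq r_j<a_j$.

We look for the interval near a time $s^9$ at which all the frequencies $\Phi_j'$
are close to one fraction $p/q$. A shift of order $s^8$ sets the order of magnitude
of the periods. A shift of order about $s^7$ then selects their ratios, and a shift
of order about $s^6$ selects the phases.

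\emph{Step 1: choice of constants.} Take a sequence of pairs $(p,q)$ as in
Prop.~\ref{prop:frac} with $q\to\infty$, and define $s>0$ by
\begin{equation}
\label{eq:s}
p/q-\theta=\gamma s^{-10}.
\end{equation}
Then $1/2<\gamma q^2s^{-10}<6$. After passing to a subsequence,
$\gamma qs^{-5}\to\kappa\in(0,\infty)$. For a transcendental number $\zeta>0$, put
\[
b_j=\frac\zeta{\zeta+j},\qquad c=\frac9{2\kappa\zeta},\qquad
\rho_j=\gamma c\,a_jb_j.
\]
Fix $\zeta$ so large that, for all $j$,
\begin{equation}
\label{eq:zeta}
\rho_j<\tfrac1{10},\qquad(M+1)a_j(1-b_j)<1.
\end{equation}
The numbers $b_1^2,\ldots,b_m^2$ are independent, because $\zeta$ is transcendental
and the rational functions $(X+j)^{-2}$ have distinct poles. Next fix
$\omega_1,\ldots,\omega_m>0$ such that $1,1/\zeta,\omega_1,\ldots,\omega_m$ are
independent and
\begin{equation}
\label{eq:omega}
(M+5)\,\omega_j<\rho_j/2.
\end{equation}
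From now on these constants are fixed, asymptotic notation refers to $s\to\infty$
along the sequence, and all claims are made for large $s$. Our unit of time is
$\Delta=cs^6$. Note that $q\log s=o(\Delta)$.

\emph{Step 2: the periods.} Let $t_0=s^9-\zeta s^8/5$. Uniformly for
$|t-t_0|\leq2s^7\log s$, we have $t^{-10/9}=s^{-10}+(2\zeta/9+o(1))s^{-11}$. By
\eqref{eq:derivs} and \eqref{eq:s},
\[
\Phi_j'(t)-\frac pq=\frac{2\gamma}9\,(\zeta+j+o(1))\,s^{-11}.
\]
Choose integers $p',q'$ with $p'q-pq'=1$, and define on this range of $t$
\[
Q_j(t)=\frac1{q\Phi_j'(t)-p}=(b_j+o(1))\Delta,\qquad
N_j(t)=\frac{Q_j(t)-q'}q.
\]
Differentiation gives
\begin{equation}
\label{eq:Nprime}
N_j'(t)=F_j''(t)\,Q_j(t)^2=\Big(\frac{10\gamma c^2}9\,b_j^2+o(1)\Big)s^{-7}.
\end{equation}
So Prop.~\ref{prop:kron} applies to the curves
$\sigma\mapsto(N_j(t_0+\sigma s^7))_{j}$ on $[0,\log s]$. It gives a time
$t_1\in[t_0,t_0+s^7\log s]$ and integers $n_j$ such that
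\begin{equation}
\label{eq:N}
N_j(t)=n_j+\frac{1-\omega_jb_j}{a_j}+o(1),\qquad j=1,\ldots,m,
\end{equation}
at $t=t_1$. By \eqref{eq:Nprime}, the same estimate holds uniformly on
$J=\{t\mid|t-t_1|\leq2\Delta\log s\}$.

Define the integers
\[
\hat p_j=p'+n_jp,\qquad\hat q_j=q'+n_jq,\qquad
p_j=a_j\hat p_j+p,\qquad q_j=a_j\hat q_j+q.
\]
From $p'q-pq'=1$ we obtain
\begin{equation}
\label{eq:det}
p_j\hat q_j-q_j\hat p_j=-1,\qquad q_jp-p_jq=-a_j.
\end{equation}
Since $\hat q_j=Q_j(t_1)+O(q)$, we also have
\begin{equation}
\label{eq:periods}
\hat q_j=(b_j+o(1))\Delta,\qquad q_j=(a_jb_j+o(1))\Delta.
\end{equation}
The integer $q_j$ will be the period of clock $j$. Put
\[
h_j(t)=q_j\Phi_j(t)-p_j(t-\tau).
\]
Using $q\Phi_j'=p+1/Q_j$, \eqref{eq:det} and \eqref{eq:N}, we find that uniformly
on $J$,
\begin{equation}
\label{eq:hprime}
h_j'(t)=\frac{q_j-a_jQ_j(t)}{q\,Q_j(t)}
=\frac{1-a_j(N_j(t)-n_j)}{Q_j(t)}=\frac{\omega_j+o(1)}\Delta.
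\end{equation}

\emph{Step 3: the phases.} Let $\ell$ run through the $a_j$ integers in
$[h_j(t_1),h_j(t_1)+a_j)$. The points $\tau+\ell\hat q_j$ cut the circle
$\R/q_j\Z$ into arcs of length at most $\hat q_j+q\leq2\Delta$. So one of these
integers, say $\ell_j^0$, satisfies
\begin{equation}
\label{eq:phase0}
\tau+\ell_j^0\hat q_j\in t_1+r_j\Delta+[-\Delta,\Delta]+q_j\Z.
\end{equation}
Let $a=a_1\cdots a_m$. By \eqref{eq:periods} we can choose $L\leq\log s$, tending to
infinity so slowly that $L\,|\Delta/q_j-1/(a_jb_j)|\to0$ for all $j$. Consider the
curves
\[
\sigma\mapsto\Big(\frac{h_1(t_1+\sigma\Delta)-\ell_1^0}{a_1},\ldots,
\frac{h_m(t_1+\sigma\Delta)-\ell_m^0}{a_m},\ \frac\sigma a,\
\frac\sigma{a\zeta}\Big),\qquad0\leq\sigma\leq L.
\]
By \eqref{eq:hprime}, their derivatives tend uniformly to a vector with independent
coordinates. Prop.~\ref{prop:kron} gives $\sigma\in[0,L]$ at which all $m+2$
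coordinates are within $o(1)$ of integers. Put $t_2=t_1+\sigma\Delta$. The first
$m$ coordinates give
\begin{equation}
\label{eq:hvalue}
h_j(t_2)=\ell_j+o(1),\qquad\ell_j=\ell_j^0+a_ji_j,
\end{equation}
with integers $i_j=O(\log s)$. Since $1/(a_jb_j)=(1+j/\zeta)/a_j$, the last two
coordinates give $\|\sigma/(a_jb_j)\|=o(1)$. By the choice of $L$, it follows that
\[
t_2-t_1\in q_j\Z+o(\Delta).
\]
Moreover, $(\ell_j-\ell_j^0)\hat q_j=i_j(q_j-q)\in q_j\Z+o(\Delta)$. Substituting
these two facts in \eqref{eq:phase0}, we obtain
\begin{equation}
\label{eq:phase}
\tau+\ell_j\hat q_j+q_j\Z=t_2+(r_j+e_j)\Delta+q_j\Z
\qquad\text{for some real }|e_j|\leq2.
\end{equation}

\emph{Step 4: the interval is clean.} Let
$J'=[t_2-5\Delta,\,t_2+(M+5)\Delta]$, which is contained in $J$. On $J'$ we have
$q_j\varepsilon(t)=\rho_j+o(1)$, while \eqref{eq:hprime} and \eqref{eq:hvalue} give
$|h_j(t)-\ell_j|\leq(M+5)\omega_j+o(1)$. By \eqref{eq:zeta} and \eqref{eq:omega},
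\[
\frac{|h_j(t)-\ell_j|}{q_j}\leq\frac{\varepsilon(t)}2,\qquad
\frac1{q_j}>10\,\varepsilon(t),\qquad t\in J'.
\]
At a sampling time $t=\tau+k\in J'$,
\[
\Phi_j(t)=\frac{p_jk+\ell_j}{q_j}+\frac{h_j(t)-\ell_j}{q_j}.
\]
If $q_j$ divides $p_jk+\ell_j$, then $\|\Phi_j(t)\|\leq\varepsilon(t)/2$, and clock
$j$ ticks by \eqref{eq:sandwich}. Otherwise $\|\Phi_j(t)\|>9\varepsilon(t)$, and the
position is outside $\mc C_j(8)$. Hence $J'$ is clean. By \eqref{eq:det}, the
divisibility is equivalent to $k\equiv\ell_j\hat q_j\pmod{q_j}$. So the ticks of
clock $j$ in $J'$ are exactly the points of the progression \eqref{eq:phase} that
lie in $J'$.

\emph{Step 5: the tick word.} In the coordinate $(t-t_2)/\Delta$, the interval $J'$
is $[-5,M+5]$, and the progression \eqref{eq:phase} consists of the points
$r_j+e_j+iq_j/\Delta$, $i\in\Z$. For $-1\leq i\leq M+1$, such a point is at distance
less than $4$ from $r_j+ia_j$, by \eqref{eq:zeta} and \eqref{eq:periods}. The
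numbers $r_j+ia_j$ are distinct multiples of $10$. Therefore the perturbed points
occur in the same order as these numbers, and a perturbed point lies in $[-5,M+5]$
exactly when $0\leq r_j+ia_j\leq M$. The points with $i=-1$ and $i=M+1$ lie to the
left and to the right of the interval, so no other index contributes. Thus $J'$ has
the required tick word. Its left endpoint tends to infinity with $s$.
\end{proof}

\section{System verification with Linear Temporal Logic formulas}
\label{sec:verification}

We now use the clocks to express solvability of the system $\Sigma$ of
Prop.~\ref{prop:dioph}. Clocks $1$ and $2$ serve as a ruler. We add one clock for
each unknown of $\Sigma$ and one for each equation of the form $u+v=w$. This fixes
the number $m$ of clocks.

Consider an interval whose endpoints are distinct ticks of clock $1$. The ticks of
clock $1$ divide it into \emph{cells}, which we number $0,1,2,\ldots$ No two clocks
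tick at the same time, so every other tick lies in the interior of a cell. For
$j\geq3$, let
\[
I_j=\{i\in\Z_+\mid\text{clock $j$ ticks in cell }2i\}.
\]
If $j$ is the clock of an unknown $v$, we also write $I_v$ for $I_j$.

\begin{definition}
\label{def:cert}
Such an interval is a \emph{certificate for $e$} if the following conditions hold.
\begin{enumerate}
\item It is clean.
\item No clock $j\geq2$ ticks twice in a cell. Clock $2$ ticks in cell $0$ and in
exactly one of any two adjacent cells. The clocks $j\geq3$ tick only in cells in
which clock $2$ ticks.
\item For each unknown $v$, the set $I_v$ contains $0$ and at least two positive
elements. We denote the smallest two by $[v]<[v]'$.
\item $[v_1]=e$, and $[v]=1$ for each equation $v=1$.
\item For each equation $\lcm(u,v)=w$, the number $[w]$ is the least positive
element of $I_u\cap I_v$.
\item For each equation $u+v=w$, with clock $j$, either $[u]'=[w]=[v]'$, or
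$[u]',[w],[v]'$ are successive elements of $I_j$ in increasing or decreasing order.
\end{enumerate}
\end{definition}

These conditions refer only to visits to the guard, to the order of ticks, and to
the cells with the fixed numbers $0$, $2$ and $2e$. Representing a cell by its left
endpoint, we can express them by a first-order formula in the two endpoints of the
interval, computable from $e$. The formula uses $<$, a predicate $0$ for the guard,
and predicates $1,\ldots,m$ for the ticks. By Theorem~\ref{thm:kamp}, we can compute
an LTL formula $\phi_e$ stating that
\begin{center}
\emph{certificates for $e$ begin at arbitrarily late times.}
\end{center}
This formula does not depend on $\theta$, $\tau$ or $\beta$.

\begin{proposition}
\label{prop:halting}
For every irrational $\theta$ and every initial point, the word generated by
\eqref{eq:cyl} satisfies $\phi_e$ if and only if $e\in\mc H$.
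\end{proposition}
\begin{proof}
Suppose that $\phi_e$ holds, and take a certificate that begins after the time
$\bar t$ of Prop.~\ref{prop:sound}. All its cells have the same length $d_1$. Let
$j\geq3$ be a clock with at least two ticks, and let $d_j$ be their common spacing.
From one tick to the next, the cell number increases by $\lfloor d_j/d_1\rfloor$ or
$\lceil d_j/d_1\rceil$. By condition 2 each increase is positive and even, so all
increases are equal. Hence every $I_j$ is a finite arithmetic progression.

In particular, $I_v$ is an initial segment of $\{0,[v],2[v],\ldots\}$, and
$[v]'=2[v]$. Condition 5 now gives $[w]=\lcm([u],[v])$, and condition 6 gives
$2[w]=2[u]+2[v]$. With condition 4, the numbers $[v]$ solve $\Sigma$ with
$[v_1]=e$. So $e\in\mc H$.

Conversely, let $e\in\mc H$. Take a solution of $\Sigma$ with $v_1=e$, identify each
unknown with its value, and let $V$ be the largest value. Assign to the clocks the
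progressions
\[
\begin{array}{ll}
m\Z&\text{for clock }1,\\
1+2m\Z&\text{for clock }2,\\
(j-1)+2mv\Z&\text{for the clock $j$ of an unknown }v,\\
(j-1)+2mw+2m\max(|u-v|,1)\Z&\text{for the clock $j$ of an equation }u+v=w.
\end{array}
\]
They lie in different residue classes modulo $m$, so they are disjoint. Apply
Prop.~\ref{prop:complete} with $M=m(4V+1)$, and shrink each resulting interval to
its first and last ticks, which belong to clock $1$. The cells are numbered
$0,\ldots,4V$, and $I_v=v\Z\cap[0,2V]$ for each unknown $v$. For an equation
$u+v=w$ with $u\neq v$, the neighbors of $w$ in $I_j$ are $w\pm(u-v)$, that is, $2u$
and $2v$. If $u=v$, then $2u=w=2v$. All conditions of Def.~\ref{def:cert} hold, so
there are arbitrarily late certificates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and of the final assertion]
Let $\mu$ and $\lambda$ be as in Def.~\ref{def:wild}. From the Jordan form of $A$ we
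can compute nonzero linear maps $g_1,g_2,g_3:\R^n\to\mathbb C$ with algebraic
coefficients such that
\[
g_1(Ax)=\mu g_1(x),\qquad g_2(Ax)=\mu\big(g_2(x)+g_1(x)\big),\qquad
g_3(Ax)=\lambda g_3(x).
\]
Let $\Omega=\{x\mid g_1(x)g_3(x)\neq0\}$. Then $x\in\Omega$ if and only if
$Ax\in\Omega$. On $\Omega$, define
\[
t(x)=\operatorname{Re}\frac{g_2(x)}{g_1(x)},\qquad
y(x)=\frac{\arg g_3(x)}{2\pi}.
\]
These satisfy $t(Ax)=t(x)+1$ and $y(Ax)=y(x)+\theta$, where
$\theta=(\arg\lambda)/2\pi$ is irrational.

Let $\mc R_0\subseteq\Omega$ be the preimage of the guard under $(t,y)$, and let
$\mc R_j\subseteq\Omega$ be the preimage of $\mc C_j(1)$. These sets are pairwise
disjoint and invariant under positive scaling. They are semi-algebraic, because
$\xi+\mathrm i\eta=g_3/|g_3|$. By Prop.~\ref{prop:halting}, a state $x\in\Omega$
satisfies $\phi_e$ if and only if $e\in\mc H$. A trajectory that starts outside
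$\Omega$ visits no region and does not satisfy $\phi_e$. This proves (b).

Finally, suppose that Prob.~\ref{prob:set} could be solved for a wild $A$. Apply the
algorithm to these regions, to $\phi_e$, and to any polytope $\mc X$ with
$\delta=\vol(\mc X)/3$. The output has volume at least $2\vol(\mc X)/3$ if
$e\in\mc H$, and at most $\vol(\mc X)/3$ otherwise. This would decide $\mc H$.
\end{proof}

\begin{remark}
The truth of $\phi_e$ is unaffected by changing finitely many letters of a word. If
$A$ is stable, Theorem~\ref{thm:main}(b) therefore remains true after the cones are
intersected with an arbitrarily small box around the origin. The undecidable
behavior thus takes place inside the target set of \citet{DLB12}, however small that
set is chosen.
\end{remark}

\begin{example}[Example~\ref{ex:four} continued]
For \eqref{eq:four}, write the state as $x=(z_1,z_2,z_3,z_4)$. We can take
$g_1=g_3=z_1+\mathrm iz_2$ and $g_2=z_3+\mathrm iz_4$. For $j\geq1$, the region
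$\mc R_j$ is then given by
\[
0<2z_2<|z_1|,\qquad
\left|\frac{z_1z_3+z_2z_4}{z_1^2+z_2^2}-\Big(\frac{z_1}{z_2}\Big)^9
-j\Big(\frac{z_1}{z_2}\Big)^8\right|<\Big(\frac{z_1}{z_2}\Big)^4,
\]
and $\Omega$ consists of all states with $(z_1,z_2)\neq(0,0)$.
\end{example}

We end with three consequences for single trajectories.

\begin{corollary}
\label{cor:dim}
With $A\in\Q^{n\times n}$ as part of the input, Prob.~\ref{prob:point} is decidable
in dimension $n$ if and only if $n\leq3$. It is undecidable already for the stable
matrix \eqref{eq:four}, the initial state $(1,0,0,0)$ and fixed semi-algebraic
regions.
\end{corollary}
\begin{proof}
Decidability for $n\leq3$ is the theorem of \citet{KOW20}. For $n\geq4$, apply
Theorem~\ref{thm:main}(b) to \eqref{eq:four}, padded with zeros.
\end{proof}

The \emph{Positivity Problem for simple recurrences} asks whether all terms of an
integer linear recurrence sequence with distinct nonzero characteristic roots are
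non-negative. Its decidability is Theorem~6.1 of the preprint \citet{Bac26}. We list
it as a hypothesis in the next corollary and use it nowhere else.

\begin{corollary}
\label{cor:point}
For every wild $A$, Prob.~\ref{prob:point} is undecidable. If the Positivity Problem
for simple recurrences is decidable, then Prob.~\ref{prob:point} is decidable for
every tame $A$.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main}(b), since $\Omega$ contains
rational points. Let $A$ be tame. If $E$ has finite order $r$, then $E^kx$ is
constant on each residue class modulo $r$. By \eqref{eq:split} and
\eqref{eq:expand}, the sign of $f(A^kx)$ is constant on each class beyond a
computable index. The word of $x$ is then effectively ultimately periodic, and
$\phi$ can be evaluated on it.

Otherwise $\tilde A$ is diagonalizable. From time $n$ on, the word of $x$ agrees
with its word under $\tilde A$ for the regions $\Pi^{-1}(\mc R_i)$, and the first
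$n$ letters are handled as in Step 3 of Alg.~\ref{alg:tame}. By \citet{KKNOW23},
$\omega$-regular properties of an orbit of a diagonalizable matrix over
semi-algebraic regions are decidable with an oracle for the Positivity Problem for
simple recurrences.
\end{proof}

\begin{corollary}
\label{cor:poly}
There are a stable matrix $A\in\Q^{20\times20}$, a state $x_0\in\Q^{20}$ and finitely
many pairwise disjoint convex cones, each defined by strict or non-strict linear
inequalities with integer coefficients, such that it is undecidable whether the word
of $x_0$ satisfies a given LTL formula.
\end{corollary}
\begin{proof}
Let $\xi_k+\mathrm i\eta_k=((3+4\mathrm i)/5)^k$, and let $w_k\in\Q^{10}$ list the
monomials $\xi_k^l\eta_k^{9-l}$, $0\leq l\leq9$. Then $w_{k+1}=Bw_k$, where the
rational matrix $B$ is the ninth symmetric power of a rotation and so has
eigenvalues of modulus one. The sequence $x_k=2^{-k}(w_k,kw_k)$ is a trajectory of
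the stable matrix
\[
A=\frac12\begin{pmatrix}B&0\\B&B\end{pmatrix}.
\]
With $t=k$, the quantities $2^{-k}K_0$, $2^{-k}K_1$ and $2^{-k}K_2$ of
\eqref{eq:forms} are integer linear forms in $x_k$. The conditions in
\eqref{eq:strip} are homogeneous, so each $\mc C_j(1)$ corresponds to a cone of the
required kind. The guard corresponds to the union of the $2m$ cones
\[
0<16K_2<K_1,\qquad K_2\leq\pm(K_0-jK_1)<8K_2.
\]
Replace the proposition $0$ in $\phi_e$ by the disjunction of these cones, and apply
Prop.~\ref{prop:halting}.
\end{proof}

\section{Conclusions and final remarks}
\label{sec:concl}

For rational discrete-time linear systems with semi-algebraic observations, the
Jordan form determines whether the set of states satisfying an LTL formula can be
approximated in volume. The only obstruction is a Jordan block for a nonzero
eigenvalue together with an irrational rotation. When both are present, almost every
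trajectory encodes the halting problem, and this occurs from dimension four on.

Several questions remain open. Alg.~\ref{alg:tame} applies in particular to polytopic
regions, but the cones in Theorem~\ref{thm:main}(b) are not polyhedral, and
Cor.~\ref{cor:poly} concerns a single initial state. We do not know for which wild
matrices Prob.~\ref{prob:set} becomes solvable when all regions are polytopes, or
whether the dimension in Cor.~\ref{cor:poly} can be lowered. We have also not bounded
the running time of Alg.~\ref{alg:tame}, and we have not treated continuous-time
systems.

\end{document}
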